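# Efficiency of Monotone Decomposition with Cubic Splines: Lower Bounds and Exact Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Fan, Zhao and Liu (2024) fit a regression curve by the sum of an increasing and a decreasing spline, with a penalty on the distance between the two. We study how much this can gain over the best tuned least squares cubic spline, for equally spaced design points and knots and Gaussian errors.

Suppose that $f$ has a square integrable derivative and is not itself a spline, and let $p$ be the length of the set where $f'\ne0$. We prove that no tuning, even one that sees the true curve, brings the risk asymptotically below that of least squares with its variance multiplied by $p$. There is therefore no first-order gain when $p=1$.

We then consider curves whose approximation error with $J$ basis functions has exact order $J^{-s}$, under a mild sampling condition. For $s>1$ the lower bound is attained, and the decomposition is worth exactly a factor $1/p$ in sample size. For $s<1$ it always removes a positive fraction of the risk. For every $s$ we give necessary and sufficient conditions for the risk ratio to tend to one, and to zero.

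## 1 Introduction

Consider the observations
$$y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,\qquad i=1,\dots,n,$$
where the errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$. Building on Chipman et al. (2022), Wang et al. (2024) estimate $f$ by $\hat f_{J,\mu}=\hat u+\hat d$. The two components are cubic splines $u=\sum_{j=1}^J\gamma_j^uB_j$ and $d=\sum_{j=1}^J\gamma_j^dB_j$ that solve
$$\min\ \|y-u-d\|^2+\mu\|u-d\|^2\quad\text{s.t.}\quad\gamma_1^u\le\dots\le\gamma_J^u,\quad\gamma_1^d\ge\dots\ge\gamma_J^d.\tag{1}$$
Here $\|v\|^2=n^{-1}\sum_iv(x_i)^2$. Throughout, the knots are equally spaced in $[0,1]$, $4\le J\le n/8$, and $\mu\ge0$. The choice $\mu=0$ gives the least squares spline.

Proposition 4 of Wang et al. states that some $\mu$ improves on least squares when the fitted coefficients are increasing and the noise is large enough. It holds $J$ fixed and does not quantify the improvement. The authors leave the theory for general functions open.

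We compare the two methods after both have been tuned. Define
$$R_n^{\rm ls}=\min_J\mathbb E\|\hat f_{J,0}-f\|^2,\qquad R_n^{\rm md}=\inf_{J,\mu}\mathbb E\|\hat f_{J,\mu}-f\|^2,\qquad \mathcal R_n=R_n^{\rm md}/R_n^{\rm ls}\le1,$$
and let $n\to\infty$ with $f$ and $\sigma$ fixed. Our lower bounds concern the smaller, random quantity
$$L_n=\inf_{J,\mu}\|\hat f_{J,\mu}-f\|^2.$$
They therefore cover cross-validation and every other data-driven choice of $(J,\mu)$.

The gain turns out not to depend on whether $f$ is monotone. It comes from the parts of the curve where the change in $f$ between neighbouring knots is hidden by noise. For a smooth curve these are the flat parts. For a rough curve they can be everywhere.

Section 2 rewrites problem (1) and reviews earlier work. Section 3 states the risk comparisons, and Section 4 applies them to the test curves of Wang et al. Section 5 lists what remains open. The proofs are in the Appendix.

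## 2 Monotone Decomposition with Cubic Splines

### 2.1 The Discrepancy as a Weighted Total Variation

Let $\mathcal S_J$ be the spline space and $h=1/(J-3)$ its knot spacing. Let $\Pi$ be the projection onto $\mathcal S_J$ for the empirical inner product $\langle\cdot,\cdot\rangle$. Write ${\rm sd}(v)=\|v-\langle v,1\rangle\|$.

For $g=\sum_j\gamma_jB_j$ and $1\le j<J$, define the *increment* $\delta_j(g)=\gamma_{j+1}-\gamma_j$. Let $D_j\in\mathcal S_J$ represent it, so that $\delta_j(g)=\langle D_j,g\rangle$. In terms of the increasing splines $I_j=\sum_{l>j}B_l$ (Ramsay, 1988), we have $g=\gamma_1+\sum_j\delta_j(g)I_j$. Put
$$V_g=\sum_j|\delta_j(g)|\,(I_j-\langle I_j,1\rangle),\qquad P(g)=\|V_g\|,\qquad\tau_j(g)=\mu\langle V_g,I_j\rangle,$$
and let $\Psi=\mu P^2/2$.

**Proposition 1.** *The functional $P$ is a seminorm on $\mathcal S_J$, and $P\ge{\rm sd}$. Moreover:*

*(i) The fit $\hat f=\hat f_{J,\mu}$ is the unique minimizer of $\|y-g\|^2+\mu P(g)^2$ over $\mathcal S_J$. Equivalently, $\Pi y-\hat f\in\partial\Psi(\hat f)$.*

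*(ii) The subdifferential $\partial\Psi(g)$ consists of the sums $\sum_ja_jD_j$ such that $|a_j|\le\tau_j(g)$ for all $j$, and $a_j=\tau_j(g)\,{\rm sign}\,\delta_j(g)$ whenever $\delta_j(g)\ne0$.*

Thus (1) acts like a total variation penalty on the coefficients, with weights $\tau_j$ generated by the fit itself.

### 2.2 Flat Parts: A Motivating Example

Let $f_0(x)=(x-\tfrac12)_+^5$ and $f_1(x)=f_0(x)+x$. Both are nondecreasing. Least squares has the same risk for both, since it reproduces linear functions.

For $f_0$, a small penalty ties the coefficients on $[0,\tfrac12]$ and removes half of the variance. Corollary 1 below gives $\mathcal R_n\to2^{-8/9}\approx0.54$. For $f_1$, the increments are far above their noise level, and the same corollary gives $\mathcal R_n\to1$.

### 2.3 Related Work

For a smooth, strictly monotone curve, a monotonicity constraint is known to have no first-order effect on a suitably tuned smoother; see Mammen (1991) for kernels and Meyer (2008) for regression splines. Our conclusion for $p=1$ is of the same kind. The difficulty here is that $f$ may change direction infinitely often, the penalty is not local, and all $J$ and $\mu$ must be handled at once.

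Isotonic regression and total variation denoising are known to benefit from constant pieces (Chatterjee et al., 2015; Guntuboyina et al., 2020). Nonlinear methods also beat linear smoothers in the worst case over total variation balls (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998). These results concern rates for other estimators. Guyader et al. (2015) proved consistency of a different estimator based on monotone decomposition. We know of no earlier efficiency result for (1).

Two of our arguments adapt existing ideas. Lemma 4 bounds the error by a distance to a subdifferential, as in Oymak and Hassibi (2016) and Guntuboyina et al. (2020). Lemma 2 uses optimality conditions of taut string type (Davies and Kovac, 2001), and is a counterpart of the $n^{-2/3}$ lower bound for isotonic regression in Chatterjee (2014).

## 3 MSE Comparisons

Write $|E|$ for the Lebesgue measure of $E$, and define
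$$b_n(J)=\|f-\Pi f\|^2,\qquad\rho_n(p)=\min_J\{b_n(J)+p\,\sigma^2J/n\}.$$
Then $R_n^{\rm ls}=\rho_n(1)$, and $\rho_n(p)\ge pR_n^{\rm ls}$ for $0<p\le1$.

### 3.1 A Lower Bound for Every Tuning

**Proposition 2.** *Let $f$ be absolutely continuous with $f'\in L_2[0,1]$, and suppose that $f$ belongs to no $\mathcal S_J$. Put $p=|\{f'\ne0\}|$. Then, for every $\eta>0$,*
$$\mathbb P\{L_n\ge(1-\eta)\rho_n(p)\}\to1.$$
*In particular, if $f'\ne0$ almost everywhere, every data-driven choice of $(J,\mu)$ has risk at least $(1-o(1))R_n^{\rm ls}$.*

So for these curves with $p=1$, no tuning can strengthen the strict inequality of Wang et al. to a constant-factor improvement over the tuned spline.

### 3.2 High Noise

The next result holds at every sample size. It shows that a gain of the order of the whole variance is available once the noise hides a positive proportion of the increments.

**Proposition 3.** *Let $f$ be arbitrary and put $\nu=\sigma\sqrt{J/n}$. Let $A,q>0$ and $J\ge32/q$. Suppose that $|\delta_j(\Pi f)|\le A\nu$ for at least $qJ$ indices $j$. Then, for some $\mu>0$,*
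$$\mathbb E\|\hat f_{J,\mu}-f\|^2\le\mathbb E\|\hat f_{J,0}-f\|^2-c\,\nu^2,$$
*where $c>0$ depends only on $A$ and $q$.*

### 3.3 General Functions

Let $e_J=\min_{g\in\mathcal S_J}\|f-g\|_{L_2}$. Let $\bar f_n$ be the step function equal to $f(x_i)$ on $((i-1)/n,i/n]$.

**Assumption 1.** The function $f$ is bounded, right-continuous on $[0,1)$ and left-continuous at $1$. For some $s>0$,
$$e_J\asymp J^{-s},\qquad\|f-\bar f_n\|_{L_2}=o(n^{-s/(2s+1)}).$$

The last condition says that sampling error is negligible. It holds if $f$ has bounded variation, or is Hölder continuous of some order above $s/(2s+1)$. Under Assumption 1, $R_n^{\rm ls}\asymp n^{-2s/(2s+1)}$.

For $s>1$, the bound in Proposition 2 is exact.

**Proposition 4.** *Suppose that Assumption 1 holds with $s>1$. Then $f$ is absolutely continuous, $p=|\{f'\ne0\}|$ is positive, and*
$$R_n^{\rm md}\sim\mathbb EL_n\sim\rho_n(p)\sim R^{\rm ls}_{\lceil n/p\rceil}.$$

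In words, least squares needs $n/p$ observations to match monotone decomposition with $n$. The set $\{f'=0\}$ need not contain an interval.

To cover all $s$, define the normalized local oscillation
$$S_t(x)=t^{-s}\Big(\min_{c\in\mathbb R}\frac1t\int_x^{x+t}(f-c)^2\Big)^{1/2},\qquad0\le x\le1-t.$$
When $t$ is of the order of the best knot spacing, $S_t(x)$ is a local signal-to-noise ratio.

**Proposition 5.** *Suppose that Assumption 1 holds.*

*(i) $\mathcal R_n\to1$ if and only if $S_t\to\infty$ in measure as $t\to0$.*

*(ii) $\mathcal R_n\to0$ if and only if $S_t\to0$ in measure as $t\to0$.*

*(iii) If $\liminf_{t\to0}|\{S_t\ge c\}|>0$ for some $c>0$, then $\liminf_n\mathcal R_n>0$.*

*(iv) If $s<1$, then $\limsup_n\mathcal R_n<1$. If in addition $f$ is differentiable almost everywhere, then $\mathcal R_n\to0$.*

*The same statements hold with $\mathbb EL_n$ in place of $R_n^{\rm md}$.*

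The behaviour therefore changes at $s=1$, where the spline risk has order $n^{-2/3}$. Consider a curve of bounded variation that satisfies Assumption 1. If the spline converges faster than $n^{-2/3}$, the decomposition is worth the finite factor $1/p$ in sample size. If it converges more slowly, the risk ratio tends to zero.

## 4 Application: The Test Curves of Wang et al.

We rescale their curves to $[0,1]$ and keep our equally spaced design. For a random curve, all risks are conditional on the curve.

**Corollary 1.**

*(i) If $f\in C^4[0,1]$ is not a polynomial of degree at most three, then $\mathcal R_n\to|\{f'\ne0\}|^{8/9}$. In particular, the limit is one for the exponential and sigmoid curves.*

*(ii) Let $f$ be a centred Gaussian process with a squared exponential, rational quadratic, periodic or Matérn-$3/2$ kernel. Then $\mathcal R_n\to1$ almost surely.*

*(iii) For the Matérn-$1/2$ kernel, almost surely $0<\liminf_n\mathcal R_n\le\limsup_n\mathcal R_n<1$.*

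This covers ten of their twelve curves. The other two, $x^2$ and $x^3$, are themselves splines. Among the ten, only the two Matérn-$1/2$ curves gain to first order. Their paths have unbounded variation, so they are exactly the ones that are *not* the sum of an increasing and a decreasing function.

## 5 Discussions

Under Assumption 1, the first-order gain of monotone decomposition is governed by the local signal-to-noise ratio at the scale of the knots. This is consistent with the gains that Wang et al. observe for smooth curves under heavy noise. At a fixed sample size, heavy noise hides many increments, and Proposition 3 applies. As $n$ grows, the increments of a smooth curve emerge from the noise wherever the curve is not flat.

Several questions remain.

- We treat regression splines with equally spaced knots. The smoothing spline version is not covered, because our lower bound uses the orthogonality of the bias to the spline space.
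- Our upper bounds use tuning parameters that depend on $f$. We do not prove that cross-validation attains them.
- In Corollary 1(iii), we do not identify a limit for the ratio.

# Appendix

## A Basic Facts and Proof of Proposition 1

Positive constants $c,C$ may change from line to line. A *cell* is a knot interval $((l-1)h,lh]$. For an interval $\Lambda$, put $\|v\|_\Lambda^2=n^{-1}\sum_{x_i\in\Lambda}v(x_i)^2$. The *increments on* $\Lambda$ are those $\delta_j$ for which $I_j$ is not constant on $\Lambda$.

### A.1 Splines

We use the following standard properties of B-splines (de Boor, 1978; DeVore and Lorentz, 1993).

- Each $I_j$ is a continuous distribution function, and $dI_j$ has support $[(j-3)h,jh]\cap[0,1]$.
- A linear function $\ell$ has increments between $\ell'h/3$ and $\ell'h$.
- For every cell $Q$ and every $g=\sum_j\gamma_jB_j$,
$$\|g\|_Q^2\asymp\int_Qg^2\asymp h\sum_{j:\,B_j\not\equiv0\text{ on }Q}\gamma_j^2.\tag{2}$$

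The constants in (2) are absolute. Its first part holds because $g$ is a cubic on $Q$, and $Q$ contains at least eight equally spaced design points.

Summation by parts and (2) give, with $a_0=a_J=0$ and $v\in\mathcal S_J$,
$$\Big\|\sum_ja_jD_j\Big\|^2\asymp J\sum_{j=1}^J(a_j-a_{j-1})^2,\qquad\sum_j|\delta_j(v)|\le CJ\|v\|.\tag{3}$$

For $g\in\mathcal S_J$, Markov's inequality for polynomials gives $\|g-\bar g_n\|_{L_2}\le\|g'\|_{L_2}/n\le CJ\|g\|_{L_2}/n$. Also $\|f-g\|=\|\bar f_n-\bar g_n\|_{L_2}$. Apply these facts to $\Pi f$ and to the best $L_2$ approximation of a bounded $f$. This yields
$$\big|\sqrt{b_n(J)}-e_J\big|+\big|\sqrt{b_n(J)}-\|f-\Pi f\|_{L_2}\big|\le2\|f-\bar f_n\|_{L_2}+C\|f\|_\infty J/n.\tag{4}$$

### A.2 The Weights

Let $F$ be the empirical distribution function of the design, and put $G(a,b)=\min(a,b)-ab$. The empirical covariance of $I_j$ and $I_k$ is
$$\Gamma_{jk}=\iint G(F(x),F(x'))\,dI_j(x)\,dI_k(x')\ge0.$$
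Thus $P(g)^2=|\delta(g)|^T\Gamma|\delta(g)|$ and $\tau(g)=\mu\Gamma|\delta(g)|$.

Define the seminorm
$$T(g)=\sum_k|\delta_k(g)|\int F(1-F)\,dI_k\ \le\ \sum_k|\delta_k(g)|.$$
It vanishes only on constants. Call $j$ *$\kappa$-interior* if $\kappa\le F\le1-\kappa$ on the support of $dI_j$. All but $2\kappa J+8$ indices are $\kappa$-interior, and $\Gamma_{jk}\ge\kappa^2$ for any two of them. We claim that
$$\tau_j\le\mu T,\qquad\sum_j|\tau_j-\tau_{j-1}|\le C\mu T,\qquad\tau_j\ge\kappa\mu T\ \text{ for $\kappa$-interior }j.\tag{5}$$

The first and last bounds follow from
$$\min(a,1-a)\,b(1-b)\le G(a,b)\le b(1-b).$$
For the second, write $\tau_j=\mu\int\phi\,dI_j$, where $\phi(x)=\sum_k|\delta_k|\int G(F(x),F(x'))\,dI_k(x')$. This is a concave function of $F(x)$ with values in $[0,T]$, so its total variation is at most $2T$. Finally, $|\tau_j-\tau_{j-1}|$ is at most $\mu$ times the oscillation of $\phi$ on the support of $B_j$.

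### A.3 Proposition 1

*Proof.* The matrix $\Gamma$ is positive semidefinite with nonnegative entries. Hence $P$ is a seminorm, and $P(g)^2\ge\delta(g)^T\Gamma\delta(g)={\rm sd}(g)^2$.

The feasible pairs in (1) with sum $g$ are those for which $u-d=c+\sum_ja_jI_j$, with $c\in\mathbb R$ and $a_j\ge|\delta_j(g)|$. As $\Gamma$ has nonnegative entries, the smallest value of $\|u-d\|$ is $P(g)$. This proves (i).

The directional derivative of $\Psi$ at $g$ in the direction $v$ is
$$\sum_{\delta_j(g)\ne0}\tau_j(g)\,{\rm sign}(\delta_j(g))\,\delta_j(v)+\sum_{\delta_j(g)=0}\tau_j(g)\,|\delta_j(v)|.$$
This is the support function of the set described in (ii). ∎

## B Proof of Proposition 2

Put $k_n=nR_n^{\rm ls}$. An *$m$-partition* groups the cells into consecutive *blocks* of $m$ cells, leaving out fewer than $m$ cells at each end.

A spline is *ordered* on a block if its increments there are all positive or all negative. A block $\Lambda$ is *$A$-steep* if some linear function $\ell$ satisfies
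$$|\ell'|h^{3/2}\ge A\big(\|f-\ell\|_\Lambda+n^{-1/2}\big).$$

**Condition H$(p)$.** We have $k_n\to\infty$, $k_n/n\to0$ and $\liminf_n{\rm sd}(f)>0$. For all fixed $A,K,m$, the $A$-steep blocks have total length at least $p-o(1)$, uniformly over $k_n/K\le J\le Kk_n$ and over $m$-partitions.

### B.1 Lemmas

**Lemma 1.** *There are absolute constants $A_0,c$ with the following property. If $A\ge A_0$ and $g\in\mathcal S_J$ is not ordered on an $A$-steep block $\Lambda$, then $\|g-f\|_\Lambda^2\ge cA^2/n$.*

*Suppose that H$(p)$ holds, and fix $K$ and $m$. Then every $g\in\mathcal S_J$ with $\|g-f\|^2\le Kk_n/n$ is ordered on blocks of total length at least $p-o(1)$, uniformly over $g$, over $k_n/K\le J\le Kk_n$ and over $m$-partitions.*

*Proof.* Some increment on $\Lambda$ satisfies $\delta_j(g)\ell'\le0$, so $|\delta_j(g-\ell)|\ge|\ell'|h/3$. By (2), $\|g-\ell\|_\Lambda\ge c|\ell'|h^{3/2}$. The triangle inequality gives the first claim.

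It follows that $g$ fails to be ordered on at most $CKk_n/A^2$ steep blocks. Their total length is at most $CmK^2/A^2$, and $A$ is arbitrary. ∎

The next lemma shows that a very fine mesh has a cost, whatever the value of $\mu$.

**Lemma 2.** *Fix $a>0$, and let $N\to\infty$ and $nH\to\infty$. Let $Q_1,\dots,Q_N$ be intervals of length $H$ whose concentric ninefold dilations are disjoint subsets of $[0,1]$. Suppose that $\min_{c\in\mathbb R}\|f-c\|_{Q_i}^2\ge a/n$ for each $i$. Then, with probability tending to one,*
$$\|\hat f_{J,\mu}-f\|^2\ge cN/n\quad\text{for all $\mu$ and all $J$ with }h\le H/4.$$
*The constant $c$ depends only on $a$ and $\sigma$.*

*Proof.* Fix $Q=Q_i$. Suppose that $f$ is within $\Delta$ of a nondecreasing $u$ and of a nonincreasing $d$, in the norm $\|\cdot\|_Q$. The covariance of $u$ and $d$ is nonpositive, so $u$ is within $\|u-d\|_Q\le2\Delta$ of a constant. Hence $3\Delta\ge\sqrt{a/n}$. By symmetry we may assume that
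$$\|f-d\|_Q^2\ge a/(9n)\quad\text{for every nonincreasing }d.\tag{6}$$

Cut the dilation of $Q$ into nine equal pieces. Let $E_1$ be the first, $E_3$ the last, and $E_2$ the union of the middle three. Put $W(x)=n^{-1}\sum_{x_i>x}\varepsilon_i$, so that $\langle\varepsilon,I_j\rangle=\int W\,dI_j$. Consider the event
$$\max_{E_2}W\le\min_{E_1\cup E_3}W-\sigma\sqrt{H/n}.\tag{7}$$
It depends only on the errors in the dilation, and not on $J$ or $\mu$. By Donsker's theorem, its probability exceeds an absolute positive constant for large $n$. By independence and the law of large numbers, it suffices to show that (7) forces a loss of at least $c/n$ on the dilation.

If $\hat f$ is nonincreasing on $Q$, this follows from (6). Otherwise $\delta_j(\hat f)>0$ for some $j$ with $dI_j$ supported in $E_2$. Since $H\ge4h$, there are $j_1,j_3$ with $dI_{j_1}$ supported in $E_1$ and $dI_{j_3}$ supported in $E_3$. Choose $\theta\in[0,1]$ so that
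$$v=I_j-\theta I_{j_1}-(1-\theta)I_{j_3}$$
has empirical mean zero. This function vanishes outside the dilation and satisfies $|v|\le1$. It changes sign once, from negative to positive. As $V_{\hat f}$ is nondecreasing, $\langle V_{\hat f},v\rangle\ge0$. Proposition 1 gives
$$\langle y-\hat f,v\rangle\ge\tau_j(\hat f)-\theta\tau_{j_1}(\hat f)-(1-\theta)\tau_{j_3}(\hat f)=\mu\langle V_{\hat f},v\rangle\ge0.$$
On the event (7), therefore,
$$\langle\hat f-f,v\rangle\le\langle\varepsilon,v\rangle\le-\sigma\sqrt{H/n}.$$
Since $\|v\|^2\le10H$, the loss on the dilation is at least $\sigma^2/(10n)$. ∎

**Lemma 3.** *If H$(p)$ holds with $p>0$, then $\mathbb P\{L_n\ge(1-\eta)\rho_n(p)\}\to1$ for every $\eta>0$.*

*Proof.* Since $\rho_n(p)\le k_n/n$, we need only consider pairs $(J,\mu)$ whose loss is at most $k_n/n$. Fix a large $K$ and put $J'=\lceil Kk_n\rceil$.

*Few knots.* If $J\le k_n/K$, the loss is at least
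$$b_n(J)\ge\rho_n(p)-p\sigma^2R_n^{\rm ls}/K\ge(1-\sigma^2/K)\rho_n(p).$$

*Many knots.* Apply H$(p)$ to the mesh of $\mathcal S_{J'}$, with $m=1$ and $A$ large. A constant is not ordered, so Lemma 1 gives $\min_c\|f-c\|_Q^2\ge1/n$ on each steep cell. At least $pJ'/20$ of these cells have disjoint ninefold dilations in $[0,1]$.

By Lemma 2, with probability tending to one, the loss is at least $cpKk_n/n$ for all $J\ge4J'$ and all $\mu$. For large $K$ this exceeds $k_n/n$.

*The remaining range.* Let $k_n/K\le J\le4J'$. We first show that $\mu$ must be small. By Proposition 1, $\langle y-\hat f,1\rangle=0$ and
$$\langle y-\hat f,\hat f\rangle=\mu P(\hat f)^2\ge\mu\,{\rm sd}(\hat f)^2.$$
It follows that
$$(1+\mu)\,{\rm sd}(\hat f)\le{\rm sd}(\Pi y)\le{\rm sd}(f)+\|\Pi\varepsilon\|.$$
By a chi-squared tail bound and a union bound, with probability tending to one, $\|\Pi\varepsilon\|^2\le2\sigma^2J/n$ throughout the range. Also ${\rm sd}(\hat f)\ge{\rm sd}(f)-\sqrt{k_n/n}$. Hence $\mu=o(1)$, uniformly over the pairs under consideration.

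Fix an $m$-partition for each $J$. At least $m-3$ B-splines are supported in a block $\Lambda$. In their span, fix a subspace $\mathcal V_\Lambda$ of dimension $m-5$ that is orthogonal to $1$ and to $f$.

Suppose that $\hat f$ is ordered on $\Lambda$ with sign $\xi$. Then $V_{\hat f}-\xi\hat f$ is constant on $\Lambda$. For $v\in\mathcal V_\Lambda$, Proposition 1 gives
$$\langle y-\hat f,v\rangle=\xi\sum_j\tau_j(\hat f)\delta_j(v)=\xi\mu\langle V_{\hat f},v\rangle=\mu\langle\hat f,v\rangle.$$
Since $v$ is orthogonal to $f$, this says that
$$\langle\hat f-f,v\rangle=\langle\varepsilon,v\rangle/(1+\mu).$$
The spaces $\mathcal V_\Lambda$ are mutually orthogonal subspaces of $\mathcal S_J$. Therefore
$$\|\hat f-f\|^2\ge b_n(J)+\frac{\sigma^2}{n(1+\mu)^2}\sum_{\Lambda:\ \hat f\text{ ordered on }\Lambda}X_\Lambda,\tag{8}$$
where $\sigma^2X_\Lambda/n$ is the squared norm of the projection of $\varepsilon$ onto $\mathcal V_\Lambda$. For each $J$, the $X_\Lambda$ are independent $\chi^2_{m-5}$ variables. They do not depend on $\mu$.

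Given a small $\eta'>0$, choose $m$ so that $\mathbb P\{\chi_{m-5}^2<(1-\eta')m\}\le\eta'/2$. Apply Hoeffding's inequality and a union bound over the $O(k_n)$ values of $J$. With probability tending to one, for every such $J$, at most a proportion $\eta'$ of the blocks have $X_\Lambda<(1-\eta')m$. Lemma 1 and (8) now give
$$\|\hat f-f\|^2\ge b_n(J)+(1-\eta')(p-\eta'-o(1))\,\sigma^2J/n.$$
Taking $K$ large and $\eta'$ small completes the proof. ∎

### B.2 Proposition 2

*Proof.* The function $f$ is not constant, so $p>0$ and $\liminf_n{\rm sd}(f)>0$. We verify the rest of H$(p)$.

Jackson's inequality $e_J\le C\|f'\|_{L_2}/J$, together with approximation of $f'$ by smooth functions, gives $e_J=o(1/J)$. Also $\|f-\bar f_n\|_{L_2}=O(1/n)$. By (4), $k_n=o(n^{1/3})$. Since $e_J>0$ for every $J$, (4) also gives $k_n\to\infty$.

For $J\asymp k_n$ we thus have $h\to0$ and $nh^3\to\infty$. Suppose that $f'(x)$ exists and is not zero, and let $\ell$ be the tangent line at $x$. Then $\|f-\ell\|_\Lambda=o(h^{3/2})$, uniformly over the blocks containing $x$. So, for large $n$, all these blocks are $A$-steep for every $J$ in the range. Fatou's lemma gives H$(p)$, and Lemma 3 applies. ∎

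## C Proof of Proposition 3

*Proof.* Put $g=\Pi f$, $z=\Pi\varepsilon$ and $r=g+z-\hat f\in\partial\Psi(\hat f)$. Since $\hat f-g=z-r$, the reduction in risk is
$$\Delta=2\mathbb E\langle r,z\rangle-\mathbb E\|r\|^2.$$
Let $X=T(g)+J\|z\|$ and $T_0=T(g)+J\nu$. Then $\mathbb EX^2\le T_0^2$, and $T(g+z)\le CX$ by (3). Assume that $\mu J^2\le1$.

*Size of $r$.* For $w\in\partial\Psi(g+z)$, monotonicity of the subdifferential gives $\langle w-r,r\rangle\ge0$, so $\|r\|\le\|w\|$. By (3) and (5),
$$\|r\|\le C\mu JX,\qquad T(r)\le\sum_j|\delta_j(r)|\le C\mu J^2X.\tag{9}$$

*The cross term.* Convexity gives
$$2\langle r,z\rangle\ge2\Psi(\hat f)-2\Psi(\hat f-z)=\mu\{P(g+z-r)^2-P(g-r)^2\}.$$
For any spline $v$, the first bound in (5) implies
$$|P(v-r)^2-P(v)^2|\le\{2T(v)+T(r)\}\sum_j|\delta_j(r)|.$$
Use this with $v=g+z$ and $v=g$. By (9),
$$\Delta\ge\mu\{\mathbb EP(g+z)^2-P(g)^2\}-C\mu^2J^2T_0^2.$$

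*The main term.* Put $\alpha_j=\mathbb E|\delta_j(g+z)|-|\delta_j(g)|\ge0$. By (3), $\delta_j(z)$ is centred normal with variance of order $\nu^2$. Hence $\alpha_j\ge c\nu$ whenever $|\delta_j(g)|\le A\nu$. At least $qJ/2$ of these indices are $(q/8)$-interior. Jensen's inequality and Section A.2 give
$$\mathbb EP(g+z)^2-P(g)^2\ge2\alpha^T\Gamma|\delta(g)|+\alpha^T\Gamma\alpha\ge cJ\nu\,T(g)+cJ^2\nu^2=cJ\nu T_0.$$

Take $\mu=\theta\nu/(JT_0)$ with $0<\theta\le1$, so that $\mu J^2\le1$. Then $\Delta\ge(c\theta-C\theta^2)\nu^2$. Choosing $\theta$ small proves the claim. ∎

## D Proof of Proposition 4

### D.1 Consequences of Assumption 1

**Risk of least squares.** By (4), for each fixed $p>0$,
$$\rho_n(p)\sim\min_{J\ge4}\{e_J^2+p\sigma^2J/n\}\asymp n^{-2s/(2s+1)}.\tag{10}$$
The minimizing $J$ has the same order as $k_n\asymp n^{1/(2s+1)}$. In particular, H$(0)$ holds. For every $J\asymp k_n$, we have $b_n(J)\asymp\nu^2\asymp h^{2s}$ and $h^{2s+1}\asymp1/n$.

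**Local change of norm.** Let $\Lambda^+$ be the $1/n$-neighbourhood of an interval $\Lambda$ in $[0,1]$. For a linear $\ell$ and a constant $c$,
$$\begin{aligned}\|f-\ell\|_\Lambda&\le\|f-\ell\|_{L_2(\Lambda^+)}+\|f-\bar f_n\|_{L_2(\Lambda^+)}+|\ell'|\,|\Lambda^+|^{1/2}/n,\\ \|f-c\|_{L_2(\Lambda)}&\le\|f-c\|_{\Lambda^+}+\|f-\bar f_n\|_{L_2(\Lambda)}.\end{aligned}\tag{11}$$
Assumption 1 gives $\|f-\bar f_n\|_{L_2}^2=o(k_n/n)$. So, in any family of intervals with bounded overlap, the terms involving $\bar f_n$ are $o(n^{-1/2})$ for all but $o(k_n)$ members.

**Derivatives.** We use the classical telescoping argument for inverse theorems (DeVore and Lorentz, 1993). Let $g_l$ be the best $L_2$ spline approximation with knot spacing $2^{-l}$. These spaces are nested, so Markov's inequality for polynomials gives
$$\|(g_{l+1}-g_l)^{(i)}\|_{L_2}\le C2^{l(i-s)},\qquad i=1,2.$$
Summing these bounds yields
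$$\begin{aligned}\|g_l'\|_{L_2}&\le C2^{l(1-s)}&&\text{if }s<1,\\ \|g_l''\|_{L_2}&\le C2^{l}&&\text{if }s=1,\\ \|f'-g_l'\|_{L_2}&\le C2^{l(1-s)}&&\text{if }s>1.\end{aligned}\tag{12}$$
In the last case, $g_l$ converges to an absolutely continuous function with derivative in $L_2$. By one-sided continuity, this limit equals $f$ everywhere.

### D.2 Removing the Variance on the Flat Set

**Lemma 4.** *Suppose that Assumption 1 and H$(p)$ hold, where $0\le p\le1$. Suppose also that $S_t\to0$ in measure on a set of measure $1-p$. Then, for every sequence $J\asymp k_n$,*
$$\inf_\mu\mathbb E\|\hat f_{J,\mu}-f\|^2\le b_n(J)+(p+o(1))\,\sigma^2J/n.$$

*Proof.* Fix a large integer $m$ and put $M=m^{10}$. The constants below do not depend on $m$, and $n$ is taken large given $m$. We construct a spline $g$ close to $\Pi f$, and a subgradient at $g$ that absorbs most of the noise on the flat set.

*Step 1: flat blocks.* Call the first three and the last three cells of a block its edges. By averaging over the $M$ possible offsets, choose an $M$-partition whose edges carry at most a fraction $6/M$ of $\|f-\Pi f\|^2$.

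Call a block $\Lambda$ *flat* if $\|f-c_\Lambda\|_\Lambda^2\le1/n$ for some constant $c_\Lambda$. Put $t=4Mh$. If $x$ lies two blocks to the left of $\Lambda$, then $\Lambda^+\subset[x,x+t]$, and
$$\min_c\|f-c\|_{L_2(\Lambda^+)}^2\le t^{2s+1}S_t(x)^2.$$
By the hypothesis on $S_t$ and (11), the flat blocks have total length at least $1-p-o(1)$.

*Step 2: the spline $g$.* Start from $\Pi f$. For each flat block $\Lambda$, replace the coefficient of every B-spline supported in $\Lambda$ by $c_\Lambda$. Call the result $g$.

Outside the flat blocks, $g=\Pi f$. On a flat block, $g=c_\Lambda$ except on the edges. On an edge cell $Q$, (2) gives $\|g-c_\Lambda\|_Q\le C\|\Pi f-c_\Lambda\|_Q$. Summing over the blocks,
$$\|f-g\|^2\le b_n(J)+C\nu^2/M.$$
By Pythagoras' theorem,
$$\|g-\Pi f\|^2\le C\nu^2/M.\tag{13}$$

By Lemma 1, $g$ is ordered on blocks of total length at least $p-o(1)$. None of these is flat, because $g$ has at least $M-4$ consecutive zero increments on a flat block. The remaining blocks therefore have total length $o(1)$. Hence the sequence $\xi_j={\rm sign}\,\delta_j(g)\in\{-1,0,1\}$ changes value at most $CJ/M$ times.

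*Step 3: the penalty.* The spline $g$ is not constant for large $n$. Choose $\mu$ so that $\mu T(g)=m^4\nu/J$, and write $\tau_j=\tau_j(g)$. By (3) and (5), the element $w_0=\sum_j\tau_j\xi_jD_j$ satisfies
$$\|w_0\|^2\le CJ\,(m^4\nu/J)^2\,(J/M+1)\le C\nu^2/m^2.\tag{14}$$

*Step 4: absorbing the noise.* Let $\mathcal Z$ be the set of $(1/m)$-interior indices $j$ that are not multiples of $m$ and have $\delta_j(g)=0$. It has at least $(1-p-C/m)J$ elements. By (5), $\tau_j\ge m^3\nu/J$ for $j\in\mathcal Z$.

Write the projection of $z=\Pi\varepsilon$ onto the span of $\{D_j:j\in\mathcal Z\}$ as $z_0=\sum_{j\in\mathcal Z}a_jD_j$. A sequence that vanishes at the multiples of $m$ satisfies $\sum a_j^2\le m^2\sum(a_j-a_{j-1})^2$. So, by (3), the Gram matrix of these $D_j$ has smallest eigenvalue at least $cJ/m^2$. Each $a_j$ is therefore centred normal with variance at most $Cm^2\nu^2/J^2$.

Let $a_j'$ be $a_j$ truncated to $[-\tau_j,\tau_j]$. Then
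$$\mathbb E(a_j-a_j')^2\le\mathbb Ea_j^4/\tau_j^2\le C\nu^2/(m^2J^2).$$
By (3), $w_1=\sum_{j\in\mathcal Z}a_j'D_j$ satisfies
$$\mathbb E\|z_0-w_1\|^2\le C\nu^2/m^2.\tag{15}$$

*Step 5: conclusion.* Proposition 1 gives $w_0+w_1\in\partial\Psi(g)$. By monotonicity of the subdifferential,
$$\|\hat f-g\|\le\|\Pi y-g-w_0-w_1\|.$$
Moreover, $\mathbb E\|z-z_0\|^2=\sigma^2(J-\#\mathcal Z)/n\le(p+C/m)\nu^2$. Combining this with (13), (14) and (15),
$$\big(\mathbb E\|\hat f-\Pi f\|^2\big)^{1/2}\le\big(\sqrt{p+C/m}+C/m\big)\nu.$$
Since $m$ is arbitrary, the lemma follows. ∎

### D.3 Proposition 4

*Proof.* By (12), $f$ satisfies the hypotheses of Proposition 2. Hence H$(p)$ holds, and $\mathbb EL_n\ge(1-o(1))\rho_n(p)$. We claim that
$$S_t\to0\quad\text{in measure on }Z=\{f'=0\}.\tag{16}$$

Choose $l$ with $t\le2^{-l}<2t$. Let $U$ be the union of the dyadic intervals of length $2^{-l}$ in which $Z$ has relative measure at least $1/2$. By the Lebesgue density theorem, $|U\setminus Z|\to0$.

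On each such interval $Q$, the function $g_l'$ is a quadratic. The Remez inequality therefore gives $\int_Q(g_l')^2\le C\int_{Q\cap Z}(g_l')^2$. Since $f'=0$ on $Z$, (12) yields $\|f'\|_{L_2(U)}\le Ct^{s-1}$. By the Cauchy–Schwarz inequality,
$$\int_U|f'|\le C|U\setminus Z|^{1/2}\,t^{s-1}=o(t^{s-1}).$$

At a density point $x$ of $Z$, we have $[x,x+t]\subset U$ for all small $t$. In that case
$$S_t(x)\le t^{-s}\int_x^{x+t}|f'|\,\mathbf 1_U.$$
The integral of the right side over $x$ is $o(1)$. This proves (16).

Now apply Lemma 4 with the $J$ that attains $\rho_n(p)$. It gives $R_n^{\rm md}\le(1+o(1))\rho_n(p)$. Since $\mathbb EL_n\le R_n^{\rm md}$, the first two equivalences follow. The middle expression in (10) depends on $n$ and $p$ only through $n/p$, which gives the last one. ∎

## E Proof of Proposition 5

Every lower bound below is for $\mathbb EL_n$, and every upper bound is for $R_n^{\rm md}$. The proof therefore covers both versions of the ratio.

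### E.1 A Lemma

**Lemma 5.** *Suppose that Assumption 1 holds. Let $n\to\infty$ along any subsequence, let $t=t_n\asymp1/k_n$, and fix $c_0>0$.*

*(a) If $|\{S_t\ge c_0\}|\ge c_0$, then $\mathbb EL_n\ge cR_n^{\rm ls}$ for large $n$.*

*(b) If $|\{S_t\le1/c_0\}|\ge c_0$, and $t$ is at least twice the knot spacing of the best least squares fit, then $R_n^{\rm md}\le(1-c)R_n^{\rm ls}$ for large $n$.*

*Proof.* (a) Choose at least $c/t$ points of $\{S_t\ge c_0\}$, at distance at least $20t$ from one another and from the ends of $[0,1]$. At each such point $x$,
$$\min_{c'}\int_x^{x+t}(f-c')^2\ge c_0^2t^{2s+1}\ge c/n.$$
By (11), after we discard $o(k_n)$ points, Lemma 2 applies to the intervals $[x-t/2,x+3t/2]$. With probability tending to one, the loss is then at least $ck_n/n$ whenever $h\le t/2$. If $h>t/2$, then $J\le Ck_n$, and (4) gives $b_n(J)\ge ck_n^{-2s}\asymp k_n/n$.

(b) Use the best $J$ for least squares, so that $h\asymp t$. There are at least $cJ$ disjoint intervals $[x,x+t]$ with $S_t(x)\le1/c_0$. Each contains a cell $Q$ with $\min_{c'}\int_Q(f-c')^2\le Ch^{2s+1}$.

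By (4), $\|f-\Pi f\|_{L_2}^2\le Ch^{2s}$. So at least half of these cells also satisfy $\int_Q(f-\Pi f)^2\le Ch^{2s+1}$. By (2), the increments of $\Pi f$ on those cells are $O(h^s)=O(\nu)$. Proposition 3 applies, and $\nu^2\asymp R_n^{\rm ls}$. ∎

### E.2 Proposition 5

*Proof.* Fix $K$ so large that the best knot spacing is at most $\tfrac12Kn^{-1/(2s+1)}$ for large $n$. To use Lemma 5 along all $n$, take $t=Kn^{-1/(2s+1)}$. To use it along a given sequence $t\to0$, take $n=\lceil(K/t)^{2s+1}\rceil$.

*(ii) and (iii).* Lemma 5(a) gives (iii) and the necessity in (ii). Conversely, suppose that $S_t\to0$ in measure. Apply Lemma 4 with $p=0$ and $J=\lceil Ak_n\rceil$. It gives $\limsup_n\mathcal R_n\le CA^{-2s}$, and $A$ is arbitrary.

*(iv).* Take $2^{-l}\asymp t$. By Poincaré's inequality and (12),
$$\int_0^{1-t}S_t^2\le Ct^{-2s}\big(\|f-g_l\|_{L_2}^2+t^2\|g_l'\|_{L_2}^2\big)\le C.\tag{17}$$
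Thus Lemma 5(b) applies along all $n$. At a point of differentiability, $S_t(x)=O(t^{1-s})$, so the second claim follows from (ii).

*(i).* Lemma 5(b) gives the necessity. Suppose conversely that $S_t\to\infty$ in measure. By (17), $s\ge1$. If $s>1$, then (16) forces $p=1$, and Proposition 4 applies.

For $s=1$, it suffices by Lemma 3 to verify H$(1)$. Here $h^{3/2}\asymp n^{-1/2}$. For a block $\Lambda$, let $\Lambda^*$ be its $h$-neighbourhood in $[0,1]$. Let $\ell_\Lambda$ be the best linear approximation to $f$ in $L_2(\Lambda^*)$. With $2^{-l}\asymp h$, (12) gives
$$\sum_\Lambda\|f-\ell_\Lambda\|_{L_2(\Lambda^*)}^2\le C\big(\|f-g_l\|_{L_2}^2+h^4\|g_l''\|_{L_2}^2\big)\le Ch^2.$$

Fix $\eta>0$. Outside blocks of total length $\eta$, we therefore have $\|f-\ell_\Lambda\|_{L_2(\Lambda^*)}\le C_\eta h^{3/2}$. On each remaining block, $S_h\le|\ell_\Lambda'|+C_\eta$. So, after we discard further blocks of total length $o(1)$, the slopes $|\ell_\Lambda'|$ tend to infinity uniformly. By (11), all but $o(k_n)$ of the blocks that remain are $A$-steep, for any fixed $A$. As $\eta$ is arbitrary, H$(1)$ holds. ∎

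## F Proof of Corollary 1

*Proof.* (i) For $f\in C^4[0,1]$ and equally spaced knots, Barrow and Smith (1978) proved that
$$J^8e_J^2\to\frac1{30\cdot8!}\int_0^1(f^{(4)})^2.$$
The limit is positive, so Assumption 1 holds with $s=4$. By (10), $\rho_n(p)/\rho_n(1)\to p^{8/9}$. Now apply Proposition 4.

(ii) These processes have $C^1$ paths, and each $f'(x)$ is a nondegenerate normal variable. By Fubini's theorem, $|\{f'=0\}|=0$ almost surely. Their laws are Gaussian with infinite-dimensional support, so each of the countably many spaces $\mathcal S_J$ has probability zero. Now apply Proposition 2.

(iii) The law of this Ornstein–Uhlenbeck process on $[0,1]$ is equivalent to that of a scaled Brownian motion with a normal starting value. It therefore suffices to treat Brownian paths. They are Hölder continuous of order $1/3$, which gives the sampling condition in Assumption 1 for $s=1/2$.

Comparison with piecewise cubics gives a lower bound for $e_J$, and comparison with Schoenberg's spline approximation gives an upper bound:
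$$\sum_Q\min_{g\text{ cubic}}\int_Q(f-g)^2\le e_J^2\le Ch\sum_Q\big(\sup_Qf-\inf_Qf\big)^2.$$
By Brownian scaling, each side is $h^2$ times a sum of $1/h$ independent copies of a positive variable with a finite exponential moment. Chernoff bounds and the Borel–Cantelli lemma give $e_J^2\asymp1/J$ almost surely. Proposition 5(iv) then yields $\limsup_n\mathcal R_n<1$.

The same argument shows that, almost surely for all large $l$, at least half of the dyadic intervals $Q$ of length $2^{-l}$ satisfy $\min_{c'}\int_Q(f-c')^2\ge c\,4^{-l}$. Choose $l$ with $t/4<2^{-l}\le t/2$. The interval $[x,x+t]$ contains the dyadic interval that follows the one containing $x$. Hence $|\{S_t\ge c\}|\ge1/3$ for all small $t$. Proposition 5(iii) yields $\liminf_n\mathcal R_n>0$. ∎
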